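\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Proj}{\mathbf{\Pi}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Range}{Range}
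\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Conj}{Conj}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Minimum-norm Refinement for MINRES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let MINRES be applied to a Hermitian, possibly inconsistent, system $\bA\xx=\bb$, in exact arithmetic and from the zero initial guess. Liu, Milzarek and Roosta showed that removing from the final iterate its component along the final residual yields the pseudo-inverse solution $\bA^\dagger\bb$. We prove this in a few lines from the minimization property that defines MINRES and the invariance of the last Krylov subspace. The proof uses no convergence theorem and no matrix factorization, and it does not separate consistent from inconsistent systems. The same argument gives their theorem for complex-symmetric matrices, and a substitution gives their two theorems for positive semi-definite preconditioners.
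\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:ls}
\min_{\xx\in\comp^d}\|\bb-\bA\xx\|^2,
\end{equation}
where $\bA\in\comp^{d\times d}$ is Hermitian or complex-symmetric and $\bb$ need not lie in $\Range(\bA)$. Its shortest solution is $\bA^\dagger\bb$. On an inconsistent system, the minimum residual method (MINRES) of Paige and Saunders \cite{PS} generally ends at a different solution. The main theorem of Liu, Milzarek and Roosta \cite[Theorem 1]{LMR} says that, in exact arithmetic and from a zero initial guess, one projection repairs this: it suffices to orthogonalize the final iterate against its own residual. They call this step the minimum-norm (MN) refinement.

The proof in \cite{LMR} builds on two termination theorems of Choi, Paige and Saunders \cite[Theorems 3.1 and 3.2]{CPS}. The first is cited to settle the consistent case. The second, used implicitly, says that in the inconsistent case the final iterate solves \eqref{eq:ls}. Both rest on the fact that the last Lanczos matrix is nonsingular exactly when $\bb\in\Range(\bA)$. The second also needs a formula for $\bA$ times the residual in terms of the QR factors of the Lanczos matrices \cite[Lemma 3.3]{CPS}. With these in hand, \cite{LMR} expands the iterate in powers of $\bA$, splits it using $\bA\bA^\dagger$, compares the parts with the general solution of \eqref{eq:ls}, and computes the constant coefficient.

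Du, Fan and Wang \cite[Theorem 3]{DFW} follow the same route for GMRES on real range-symmetric matrices, with the termination theory of Brown and Walker \cite{BW} as input. For real symmetric matrices, an equivalent correction had been found earlier by Forsgren and Odland \cite[Theorem 4.1]{FO}. They derive it from recurrences for unnormalized Lanczos vectors, a termination theorem for those recurrences, and a Lagrange multiplier computation. Lim, Liu and Roosta \cite{LLR} obtain analogues for the conjugate gradient and conjugate residual methods under a no-breakdown assumption.

\textbf{Contributions.} We show that the termination theory can be bypassed altogether.
\begin{itemize}
\item We prove the Hermitian theorem for every Hermitian $\bA$ and every $\bb$, directly from the minimization property and without cases (Theorem~\ref{thm:H}). The two termination theorems come out as by-products.
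\item The same three steps prove the complex-symmetric theorem (Theorem~\ref{thm:CS}), without the Takagi factorization that \cite{LMR} introduces for it. The preconditioned versions follow by substitution (Theorems~\ref{thm:PH} and~\ref{thm:PCS}). As in \cite{LMR}, these recover the pseudo-inverse solution of the preconditioned problem.
\end{itemize}
The results themselves are those of \cite{LMR}, and the ingredients of the proof are elementary and known; Remark~\ref{rem:credit} gives their sources. Our contribution is the shorter route.

After fixing notation, we give the proof in Section~\ref{sec:main} and add preconditioning in Section~\ref{sec:prec}. For a reader who takes the pseudo-code in \cite{LMR} as the definition of MINRES, Appendix~\ref{app} repeats the standard check that it minimizes the residual.

\subsection*{Notation and definitions}

We write $\ip{\xx,\yy}=\xx^*\yy$ and denote entrywise conjugation by a bar or by $\Conj(\cdot)$. Arithmetic is exact, the initial guess is $\zero$, and $\bb\neq\zero$, since otherwise there is nothing to solve. The orthogonal projector onto $\{\uu\}^\perp$ is
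\[
\Proj_{\uu}=\mb I-\frac{\uu\uu^*}{\|\uu\|^2}\quad(\uu\neq\zero),\qquad \Proj_{\zero}=\mb I.
\]

\begin{definition}
Let $\K_t=\Span\{\bb,\bA\bb,\dots,\bA^{t-1}\bb\}$. The \emph{grade} $g$ is the least $t\geq1$ with $\K_{t+1}=\K_t$. In particular, $\bA\K_g\subseteq\K_g$.
\end{definition}

\begin{definition}\label{def:pinv}
The \emph{pseudo-inverse} $\bA^\dagger$ is the unique matrix such that $\bA\bA^\dagger\bA=\bA$, $\bA^\dagger\bA\bA^\dagger=\bA^\dagger$, and both $\bA\bA^\dagger$ and $\bA^\dagger\bA$ are Hermitian.
\end{definition}

\section{The MN refinement in MINRES}\label{sec:main}

For Hermitian $\bA$, the MINRES iterates and residuals satisfy
\begin{equation}\label{eq:minres}
\xx_t\in\argmin_{\xx\in\K_t}\|\bb-\bA\xx\|,\qquad \rr_t=\bb-\bA\xx_t,\qquad 1\leq t\leq g,
\end{equation}
and $\xx_g$ is the final iterate. This is all that we use about the method. All that we use about the pseudo-inverse is its usual geometric description, valid for any matrix.

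\begin{fact}\label{fact}
If $\bb=\bA\uu+\rr$ with $\uu\in\Range(\bA^*)$ and $\bA^*\rr=\zero$, then $\uu=\bA^\dagger\bb$.
\end{fact}
\begin{proof}
Definition~\ref{def:pinv} gives $\bA^\dagger\bA\bA^*=\bA^*$ and $\bA^\dagger=\bA^\dagger(\bA^\dagger)^*\bA^*$. So $\bA^\dagger\bA\uu=\uu$ and $\bA^\dagger\rr=\zero$.
\end{proof}

\subsection{Hermitian and skew-Hermitian matrices}

\begin{theorem}[MN refinement, Hermitian case]\label{thm:H}
Let $\bA$ be Hermitian. Let $\xx_g$ be the final MINRES iterate, or any other minimizer of $\|\bb-\bA\xx\|$ over $\K_g$, and let $\rr_g=\bb-\bA\xx_g$.
\begin{enumerate}
\item If $\rr_g=\zero$, then $\bA^\dagger\bb=\xx_g$.
\item If $\rr_g\neq\zero$, then $\displaystyle\bA^\dagger\bb=\xx_g-\frac{\ip{\rr_g,\xx_g}}{\|\rr_g\|^2}\,\rr_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Drop the index $g$ and put $\hat\xx=\Proj_{\rr}\xx$. Both claims say that $\hat\xx=\bA^\dagger\bb$.

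(i) Minimality gives $\rr\perp\bA\K$, that is, $\bA\rr\perp\K$. But $\bA\rr=\bA\bb-\bA^2\xx$ lies in $\K$. Hence $\bA\rr=\zero$.

(ii) Since $\bb=\rr+\bA\xx$,
\[
\xx\in\K\subseteq\Span\{\bb\}+\Range(\bA)=\Span\{\rr\}+\Range(\bA).
\]
By (i) the last sum is orthogonal, so $\hat\xx\in\Range(\bA)$.

(iii) By (i) again, $\bA\hat\xx=\bA\xx$. Thus $\bb=\bA\hat\xx+\rr$, and Fact~\ref{fact} gives $\hat\xx=\bA^\dagger\bb$.
\end{proof}

\begin{remark}
Step (i) is the normal equation, so $\xx_g$ solves \eqref{eq:ls}. If $\bb\in\Range(\bA)$, this forces $\rr_g=\zero$, and then $\xx_g=\bA^\dagger\bb$. These are the two facts about the final iterate that \cite{LMR} takes from \cite{CPS}.
\end{remark}

\begin{remark}\label{rem:credit}
The relation $\bA\rr_t\perp\K_t$ is the standard Petrov--Galerkin condition; see \cite[Section 6.2]{CPS} and \cite{LR}. Step (i) applies to it the textbook idea that a projection method is exact on an invariant subspace \cite[Chapter 5]{Saad}. Step (ii) has two precedents. The proofs in \cite{FO,LMR} use that the null-space part of a Krylov vector is parallel to that of $\bb$. Also, after proving their theorem, the authors of \cite{LMR} use the splitting $\K_{t+1}=\Span\{\rr_t\}\oplus\bA\K_t$, for $t<g$, to interpret the refinement as a projection \cite[Proposition 1]{LMR}. The point here is that (i), followed by the exchange of $\bb$ for $\rr$, already proves the whole theorem.
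\end{remark}

\begin{remark}
Theorem~\ref{thm:H} holds for every minimizer over $\K_g$ under the weaker hypothesis $\Range(\bA)=\Range(\bA^*)$. For real matrices this is the zero-initial-guess case of \cite[Theorem 3]{DFW}. Only step (i) changes. Now $\Null(\bA)=\Null(\bA^*)=\Range(\bA)^\perp$, so $\bA$ is injective on $\bA\K$ and therefore maps $\bA\K$ onto itself. As $\rr\in\K$, we get $\bA\rr=\bA\uu$ for some $\uu\in\bA\K$. This $\uu$ is orthogonal to $\rr$ by minimality, and to $\rr-\uu\in\Null(\bA)$. Hence $\uu=\zero$ and $\bA\rr=\bA^*\rr=\zero$.
\end{remark}

\begin{corollary}[MN refinement, skew-Hermitian case]
Let $\bA^*=-\bA$, let $\xx_g$ be the final MINRES iterate for $(i\bA,i\bb)$, and let $\rr_g=i\bb-i\bA\xx_g$. Then $\Proj_{\rr_g}\xx_g=\bA^\dagger\bb$.
\end{corollary}
\begin{proof}
The matrix $i\bA$ is Hermitian, and $(i\bA)^\dagger(i\bb)=\bA^\dagger\bb$.
\end{proof}

\subsection{Complex-symmetric matrices}

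Suppose that $\bA^{\mathsf T}=\bA$, so that $\bA^*=\bar\bA$. Choi's version of MINRES \cite{Choi} uses the Saunders subspace $\cS_t$, spanned by the first $t$ of the vectors
\[
\bb,\quad \bA\bar\bb,\quad \bA\bar\bA\bb,\quad \bA\bar\bA\bA\bar\bb,\quad\dots
\]
Each vector is the image of the previous one under $\vv\mapsto\bA\bar\vv$. The grade $g$ is now the least $t\geq 1$ with $\cS_{t+1}=\cS_t$, so $\bA\bar\cS_g\subseteq\cS_g$. The iterates satisfy \eqref{eq:minres} with the conjugate space $\bar\cS_t$ in place of $\K_t$.

\begin{theorem}[MN refinement, complex-symmetric case]\label{thm:CS}
Let $\bA^{\mathsf T}=\bA$. Let $\xx_g$ be the final iterate, or any other minimizer of $\|\bb-\bA\xx\|$ over $\bar\cS_g$, and let $\rr_g=\bb-\bA\xx_g$.
\begin{enumerate}
\item If $\rr_g=\zero$, then $\bA^\dagger\bb=\xx_g$.
\item If $\rr_g\neq\zero$, then $\displaystyle\bA^\dagger\bb=\xx_g-\frac{\ip{\bar\rr_g,\xx_g}}{\|\bar\rr_g\|^2}\,\bar\rr_g$.
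\end{enumerate}
\end{theorem}

\begin{proof}
Drop the index $g$ and put $\hat\xx=\Proj_{\bar\rr}\xx$.

(i) Minimality gives $\bA^*\rr\perp\bar\cS$. But $\rr\in\cS$, so $\bA^*\rr=\Conj(\bA\bar\rr)\in\bar\cS$. Hence $\bA^*\rr=\bA\bar\rr=\zero$.

(ii) Since $\bar\bb=\bar\rr+\bA^*\bar\xx$,
\[
\xx\in\bar\cS\subseteq\Span\{\bar\bb\}+\Range(\bA^*)=\Span\{\bar\rr\}+\Range(\bA^*).
\]
By (i) the last sum is orthogonal, so $\hat\xx\in\Range(\bA^*)$.

(iii) By (i) again, $\bb=\bA\hat\xx+\rr$, and Fact~\ref{fact} gives $\hat\xx=\bA^\dagger\bb$.
\end{proof}

\section{The MN refinement in preconditioned MINRES}\label{sec:prec}

Let $\bM=\bS\bS^*$, where $\bS\in\comp^{d\times m}$ has any rank. Put $\bL=\bS^*$ in the Hermitian case and $\bL=\bS^{\mathsf T}$ in the complex-symmetric case, and define
\[
\tilde\bA=\bL\bA\bS,\qquad\tilde\bb=\bL\bb.
\]
Then $\tilde\bA$ has the same symmetry as $\bA$. We assume $\tilde\bb\neq\zero$, so that the method can start. Let $\tilde\xx$ and $\tilde\rr$ be the final MINRES iterate and residual for $(\tilde\bA,\tilde\bb)$. Preconditioned MINRES \cite[Algorithm 2]{LMR} carries out this run in the original variables. As checked in Appendix~\ref{app}, it ends with an iterate $\xx$ and two auxiliary vectors $\hat\rr,\check\rr$ such that
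\begin{equation}\label{eq:dict}
\xx=\bS\tilde\xx,\qquad\hat\rr=\bL^*\tilde\rr,\qquad\bL\check\rr=\tilde\rr.
\end{equation}
Consequently,
\begin{equation}\label{eq:den}
\ip{\hat\rr,\check\rr}=\|\tilde\rr\|^2,\qquad\text{and}\qquad\hat\rr=\zero\iff\tilde\rr=\zero.
\end{equation}

\subsection{Preconditioned Hermitian matrices}

\begin{theorem}[MN refinement, preconditioned Hermitian case]\label{thm:PH}
Let $\bA$ be Hermitian, and let $\xx,\hat\rr,\check\rr$ be as in \eqref{eq:dict}.
\begin{enumerate}
\item If $\hat\rr=\zero$, then $\bS\tilde\bA^\dagger\tilde\bb=\xx$.
\item If $\hat\rr\neq\zero$, then $\displaystyle\bS\tilde\bA^\dagger\tilde\bb=\xx-\frac{\ip{\check\rr,\xx}}{\ip{\hat\rr,\check\rr}}\,\hat\rr$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:H} to $(\tilde\bA,\tilde\bb)$ and multiply by $\bS$. Then use \eqref{eq:den}, $\bS\tilde\rr=\hat\rr$, and $\ip{\tilde\rr,\tilde\xx}=\ip{\bS^*\check\rr,\tilde\xx}=\ip{\check\rr,\xx}$.
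\end{proof}

\subsection{Preconditioned complex-symmetric matrices}

\begin{theorem}[MN refinement, preconditioned complex-symmetric case]\label{thm:PCS}
Let $\bA^{\mathsf T}=\bA$, and let $\xx,\hat\rr,\check\rr$ be as in \eqref{eq:dict}.
\begin{enumerate}
\item If $\hat\rr=\zero$, then $\bS\tilde\bA^\dagger\tilde\bb=\xx$.
\item If $\hat\rr\neq\zero$, then $\displaystyle\bS\tilde\bA^\dagger\tilde\bb=\xx-\frac{\ip{\Conj(\check\rr),\xx}}{\ip{\Conj(\hat\rr),\Conj(\check\rr)}}\,\Conj(\hat\rr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:CS} to $(\tilde\bA,\tilde\bb)$ and multiply by $\bS$. Conjugating \eqref{eq:dict} gives $\bS\Conj(\tilde\rr)=\Conj(\hat\rr)$ and $\Conj(\tilde\rr)=\bS^*\Conj(\check\rr)$, so $\ip{\Conj(\tilde\rr),\tilde\xx}=\ip{\Conj(\check\rr),\xx}$. The denominators and the two cases match by \eqref{eq:den}.
\end{proof}

Fact~\ref{fact} also yields \cite[Corollaries 2 and 3]{LMR}, which concern the original problem.

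\begin{corollary}
In either symmetry class, if $\Range(\bM)=\Range(\bA^*)$, then $\hat\rr=\zero$ and $\xx=\bA^\dagger\bb$.
\end{corollary}
\begin{proof}
The hypothesis gives $\Range(\bS)=\Range(\bA^*)$ and $\Null(\bL)=\Null(\bA^*)$. Let $\uu=\hat\rr$ in the Hermitian case and $\uu=\Conj(\hat\rr)$ in the complex-symmetric case. Step (i) for $(\tilde\bA,\tilde\bb)$ reads $\bL\bA\uu=\zero$. So $\bA^*\bA\uu=\zero$, and hence $\bA\uu=\zero$. As $\uu\in\Range(\bS)=\Range(\bA^*)$, we get $\uu=\zero$. By \eqref{eq:den}, $\bL(\bb-\bA\xx)=\tilde\rr=\zero$, so $\bA^*(\bb-\bA\xx)=\zero$. Since $\xx\in\Range(\bA^*)$, Fact~\ref{fact} applies.
\end{proof}

\section{Conclusions}

For Hermitian matrices, the MN refinement works for two reasons. The vector $\bA\rr_g$ lies in the last Krylov subspace and is orthogonal to it, so it vanishes. Moreover, modulo $\Range(\bA)$, every Krylov vector is a multiple of $\rr_g$. Neither reason depends on how the minimizer is computed, and both survive conjugation. Like the theorems of \cite{LMR} that it proves, the argument concerns termination in exact arithmetic. It makes no claim about rounding errors or early stopping.

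\appendix
\section{The recurrences of MINRES}\label{app}

We check that Algorithms 1 and 2 of \cite{LMR} satisfy \eqref{eq:minres} and \eqref{eq:dict}. This is the usual derivation of the method \cite{PS,CPS,Choi,LMR}, which the proof in \cite{LMR} also presupposes. Let $J\vv=\vv$ in the Hermitian case and $J\vv=\bar\vv$ in the complex-symmetric case.

\subsubsection*{Lanczos and Saunders processes}

Starting from $\vv_0=\zero$, $\beta_1=\|\bb\|$ and $\vv_1=\bb/\beta_1$, Algorithm 1 computes
\begin{equation}\label{eq:lanczos}
\alpha_t=\ip{\vv_t,\bA J\vv_t},\qquad
\beta_{t+1}\vv_{t+1}=\bA J\vv_t-\alpha_t\vv_t-\beta_t\vv_{t-1},
\end{equation}
where $\beta_{t+1}$ is the norm of the right-hand side. The form $\ip{\uu,\bA J\vv}$ is Hermitian in the first case and symmetric in the second. By induction, $\vv_1,\dots,\vv_t$ is therefore an orthonormal basis of $\K_t$, respectively $\cS_t$, and $\beta_{t+1}$ first vanishes at $t=g$. Put $\vv_{g+1}=\zero$, $\mb V_t=[\vv_1,\dots,\vv_t]$ and $\mb U_t=[J\vv_1,\dots,J\vv_t]$. Then \eqref{eq:lanczos} reads $\bA\mb U_t=\mb V_{t+1}\hat{\mb T}_t$, where $\hat{\mb T}_t\in\comp^{(t+1)\times t}$ is tridiagonal.

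\subsubsection*{QR decomposition and updates}

The algorithm triangularizes $\hat{\mb T}_t$ by applying unitary matrices $\left[\begin{smallmatrix}\bar c_j&s_j\\ s_j&-c_j\end{smallmatrix}\right]$, with $s_j$ real, to rows $j$ and $j+1$ for $j=1,\dots,t$. Their product $\mb Q_t$ satisfies
\[
\mb Q_t\begin{bmatrix}\hat{\mb T}_t&\beta_1\mb e_1\end{bmatrix}
=\begin{bmatrix}\mb R_t&\mb t_t\\ \zero&\phi_t\end{bmatrix},\qquad\phi_t=s_t\phi_{t-1},\qquad\phi_0=\beta_1.
\]
Here $\mb R_t$ is upper triangular, its $j$th diagonal entry is at least $\beta_{j+1}$, and $\mb R_t,\mb t_t$ extend $\mb R_{t-1},\mb t_{t-1}$. For every $\yy\in\comp^t$,
\[
\bb-\bA\mb U_t\yy=\mb V_{t+1}(\beta_1\mb e_1-\hat{\mb T}_t\yy),\qquad
\|\bb-\bA\mb U_t\yy\|^2=\|\mb t_t-\mb R_t\yy\|^2+\phi_t^2.
\]
The second identity also holds at $t=g$, since the last entry of $\beta_1\mb e_1-\hat{\mb T}_g\yy$ is zero. Thus $\mb U_t\yy$ is a minimizer whenever $\mb R_t\yy=\mb t_t$.

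If $\mb R_t$ is nonsingular, as it is for $t<g$, the algorithm solves $\mb D_t\mb R_t=\mb U_t$ column by column and accumulates $\xx_t=\mb D_t\mb t_t=\mb U_t\mb R_t^{-1}\mb t_t$. If $\mb R_g$ is singular, its last row is zero. The algorithm then takes $c_g=0$ and $s_g=1$, which makes the last entry of $\mb t_g$ zero, and sets $\xx_g=\xx_{g-1}$. This is $\mb U_g\yy$ for $\yy=(\mb R_{g-1}^{-1}\mb t_{g-1},0)$, which solves $\mb R_g\yy=\mb t_g$. So \eqref{eq:minres} holds at both exits, and we never need to know which exit occurs.

It follows that $\rr_t=\phi_t\mb V_{t+1}\mb Q_t^*\mb e_{t+1}$. Splitting off the last factor of $\mb Q_t$ gives the residual update of the algorithm,
\begin{equation}\label{eq:res}
\rr_t=s_t^2\rr_{t-1}-\phi_t\bar c_t\vv_{t+1},\qquad\rr_0=\bb.
\end{equation}

\subsubsection*{Preconditioning}

Starting from $\zz_0=\zero$ and $\zz_1=\bb$, and with $\beta_0=\beta_1$, Algorithm 2 computes
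\[
\ww_t=\bM J\zz_t,\quad
\beta_t=\ip{J\zz_t,\ww_t}^{1/2},\quad
\alpha_t=\frac{\ip{J\ww_t,\bA\ww_t}}{\beta_t^2},\quad
\zz_{t+1}=\frac{\bA\ww_t-\alpha_t\zz_t}{\beta_t}-\frac{\beta_t}{\beta_{t-1}}\zz_{t-1}.
\]
It forms $\xx_t$ as above, with $\ww_t/\beta_t$ in place of $J\vv_t$. It forms $\check\rr_t$ and $\hat\rr_t$ by \eqref{eq:res}, with $\zz_{t+1}/\beta_{t+1}$ and $J\ww_{t+1}/\beta_{t+1}$, respectively, in place of $\vv_{t+1}$. These terms are read as zero when $\beta_{t+1}=0$. The initial values are $\check\rr_0=\bb$ and $\hat\rr_0=J\ww_1$.\footnote{The listing in \cite{LMR} prints $\hat\rr_0=\ww_1$ for both classes. In the complex-symmetric case, the definition $\hat\rr_t=\bar\bS\tilde\rr_t$ in Appendix B of that paper requires the conjugate, and we follow the definition.}

Mark the vectors of Algorithm 1 for $(\tilde\bA,\tilde\bb)$ with tildes. The identities $\bS^*J\zz=J(\bL\zz)$ and $J(\bS J\vv)=\bL^*\vv$ give
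\[
\beta_t=\|\bL\zz_t\|,\qquad\ww_t=\bS J(\bL\zz_t),\qquad J\ww_t=\bL^*\bL\zz_t.
\]
Multiplying the recurrence for $\zz_{t+1}$ by $\bL$ thus shows that the vectors $\bL\zz_t/\beta_t$ satisfy \eqref{eq:lanczos} for $(\tilde\bA,\tilde\bb)$. Hence the two runs produce the same scalars and stop at the same step, and
\[
\bL\zz_t/\beta_t=\tilde\vv_t,\qquad\ww_t/\beta_t=\bS J\tilde\vv_t,\qquad J\ww_t/\beta_t=\bL^*\tilde\vv_t.
\]
The updates are linear in these vectors, so $\xx_t=\bS\tilde\xx_t$, $\hat\rr_t=\bL^*\tilde\rr_t$ and $\bL\check\rr_t=\tilde\rr_t$ at every step. This gives \eqref{eq:dict}.

\end{document}
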